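# Formal Verification of Message-Passing Neural Networks Without Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sälzer and Lange proved that output reachability of graph-classifier Message Passing Neural Networks (MPNN) is undecidable. Their networks use ReLU activations to evaluate the disjunctions of a *graph linear program*. We ask what happens when activations and disjunctions are removed. We show that verification remains impossible: it is undecidable whether a purely linear MPNN outputs the zero vector on some graph. This holds for three layers over one-hot labels, and also for real labels from an arbitrarily small box. Consequently, graph linear programming is undecidable for conjunctions of linear equations. On unlabelled graphs the answer changes. There, graph classifiers with any number of linear layers and an arbitrary ReLU readout can be verified, with no bound on size or degree. To prove this we give an algorithm that decides whether the walk numbers of some graph satisfy a given Presburger formula. In particular, the validity of linear inequalities between walk numbers is decidable.

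## 1 Introduction

A Graph Neural Network (GNN) accepts graphs of every size, so a global safety guarantee has to cover infinitely many input structures. The basic question is *output reachability*: does some valid input lead to an output in a given set? Sälzer & Lange (2023) showed that no algorithm answers this question for graph classifiers in the MPNN model with sum aggregation and ReLU activations.

Their proof passes through a problem they call *Graph Linear Programming* (GLP). It asks for a finite graph with real node labels that satisfies linear constraints on labels, on sums over neighbourhoods and on sums over the whole graph. Unlike ordinary linear programming, GLP allows disjunctions. The reduction uses them to make labels discrete and to distinguish cases, and the activations of the resulting MPNN evaluate them.

This suggests a natural question. *Does graph linear programming become decidable if it is really linear, and can an MPNN be verified if it has no activations?* For a classical neural network, deleting the activations turns reachability into a linear program. The same is true of an MPNN on a fixed graph with labels from a box. Any remaining difficulty must therefore come from the choice of the graph.

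We prove that this choice is enough to cause undecidability. Output reachability of linear MPNN is undecidable, and so is GLP restricted to conjunctions of equations. We also show that two things are needed for this effect: unbounded degree, and some freedom in the labels. If labels range over $[-\varepsilon,\varepsilon]^n$ and the graph is arbitrary, then linear graph classifiers can be verified if and only if $\varepsilon=0$. The case $\varepsilon=0$ takes most of the work. It rests on a structural fact: a graph that nearly attains equality in a nontrivial valid linear inequality between walk numbers consists of stars and components of bounded degree.

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 contain the negative and positive arguments, with three routine proofs deferred to Appendix A. Section 6 discusses the scope of the results.

### 1.1 Related Work

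The closest work besides Sälzer & Lange (2023) is that of Benedikt et al. (2024). They prove undecidability of satisfiability for local ReLU networks on coloured graphs, and for truncated-ReLU networks with global aggregation. We follow them in reducing from Hilbert's tenth problem and in representing integers by numbers of nodes. Their networks, like those of Sälzer and Lange, use activations to check conditions at individual nodes. Ours cannot do so.

Known positive results for unbounded degree restrict the network in other ways. They assume eventually constant activations or aggregation along outgoing edges only (Benedikt et al., 2024; Nunn et al., 2024), or quantised arithmetic (Chernobrovkin et al., 2025). Recently, Benedikt et al. (2026) obtained decidability for truncated-ReLU networks in which no layer mixes local and global aggregation. Our graph classifiers do not mix them either, so omitting the activation turns out to be worse for verification than truncating it. Kuusisto & Lutz (2026) survey the area. Linear message passing was popularised, with a normalised adjacency matrix, by Wu et al. (2019). We know of no earlier study of its verification over all graphs.

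Our positive result also concerns graph homomorphism inequalities, since walks are homomorphisms from paths. For general patterns, linear inequalities are undecidable both for homomorphism numbers (Ioannidis & Ramakrishnan, 1995) and for densities (Hatami & Norine, 2011). For walks, inequalities between two *products* are well understood (Täubig et al., 2013; Blekherman & Raymond, 2022; Wilson, 2026). Willenborg & Kosub (2023) derive walk inequalities from nonnegative symmetric polynomials, and ask which polynomials give valid inequalities. Theorem 3 below decides this for polynomials in one variable.

## 2 Preliminaries

**Graphs and walks.** Graphs $G=(V,E)$ are finite and undirected, without loops or parallel edges. Inputs of networks are nonempty and carry a labelling $L\colon V\to\mathbb R^n$. We write $x_c\in\mathbb R^V$ for the $c$-th label coordinate, $A$ for the adjacency matrix, $\mathbf 1$ for the all-ones vector and $d(v)$ for the degree of a node. The degree of a graph is its largest node degree. We put
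$$W_j(v)=(A^j\mathbf 1)_v,\qquad w_j(G)=\mathbf 1^{\mathsf T}A^j\mathbf 1 .$$
These count the walks of length $j$ that start at $v$, and all walks of length $j$. The *star* $S_n$ has a centre and $n\ge0$ leaves. A *star forest* is a disjoint union of stars. We use $0\in\mathbb N$ and $0^0=1$.

**Linear message passing.** An MPNN with $k\geq 1$ *linear layers* computes $h^0_v=L(v)$ and
$$h^i_v=B_ih^{i-1}_v+C_i\sum_{u:\,uv\in E}h^{i-1}_u+b_i\qquad(1\le i\le k),$$
with rational matrices $B_i,C_i$ and rational vectors $b_i$. A *graph classifier* outputs $\mathit{read}(\sum_v h^k_v)$. A *node classifier* outputs $\mathit{read}(h^k_v)$ at a designated node $v$. Here $\mathit{read}$ is a composition of rational affine maps and ReLU activations. We call the MPNN *linear* if $\mathit{read}$ is affine, so that no activation occurs anywhere.

**Lemma 1.** *Each coordinate of $h^k$, viewed as a vector in $\mathbb R^V$, is a linear combination of the vectors $A^jx_c$ $(j\le k)$ and $A^j\mathbf 1$ $(j<k)$. The coefficients are rational, computable and independent of the input. Conversely, every finite list of such combinations is computed by $k$ linear layers.*

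*Proof.* The first claim follows by induction on $k$. For the second, let layer $i$ store all $A^jx_c$ with $j\le i$ and all $A^j\mathbf 1$ with $j<i$, and compose the last layer with the required linear map. ∎

**Specifications.** The input specifications $\Phi_{\mathsf{hot}}$ admit all graphs labelled with standard unit vectors, which we call *colours*. In this case $\mathbf 1=\sum_cx_c$, so $k$ layers can also compute $A^k\mathbf 1$. For $\varepsilon\in\mathbb Q_{\ge0}\cup\{\infty\}$, the specifications $\Phi_\varepsilon$ admit all graphs whose label coordinates have absolute value at most $\varepsilon$. Thus $\Phi_\infty$ imposes no restriction and $\Phi_0$ describes unlabelled graphs. The label dimension is always that of the given network. The output specifications $\Psi_{\mathsf{zero}}$ require the output vector to be zero, and $\Psi_{\mathsf{lin}}$ consists of all Boolean combinations of rational linear inequalities.

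**Safety properties.** We use the terminology of Sälzer & Lange (2023). An *output reachability property* (ORP) asserts that some valid input produces an output satisfying the output specification. An *adversarial robustness property* (ARP) asserts this of every valid input. The resulting classes are written $\mathrm{ORP}_{\mathsf{graph}}(\Phi,\Psi)$, $\mathrm{ORP}_{\mathsf{node}}(\Phi,\Psi)$ and so on. A class is *formally verifiable* if an algorithm decides which of its properties hold.

**Presburger arithmetic.** A *linear set* has the form $\beta+\mathbb N\pi_1+\dots+\mathbb N\pi_t$ with $\beta,\pi_i\in\mathbb N^d$. Presburger arithmetic is decidable. Its formulas can be converted effectively into Boolean combinations of linear inequalities and congruences, and into finite unions of linear sets (Ginsburg & Spanier, 1966).

## 3 Overview of Results

The first result says that undecidability needs no activation function.

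**Theorem 1 (Section 4).** *For linear MPNN, none of the following classes is formally verifiable:*

*(a) $\mathrm{ORP}_{\mathsf{graph}}(\Phi_{\mathsf{hot}},\Psi_{\mathsf{zero}})$, even with three layers;*

*(b) $\mathrm{ORP}_{\mathsf{node}}(\Phi_{\mathsf{hot}},\Psi_{\mathsf{zero}})$, even with five layers;*

*(c) $\mathrm{ORP}_{\mathsf{graph}}(\Phi_\varepsilon,\Psi_{\mathsf{zero}})$, for any fixed $0<\varepsilon\le\infty$.*

*Moreover, for every recursively enumerable $U\subseteq\mathbb N$ there is one linear three-layer graph classifier that outputs $(t,0,\dots,0)$ on some coloured graph if and only if $t\in U$.*

**Corollary 1.** *It is undecidable whether a linear three-layer graph classifier, followed by arg max, assigns a given class to some coloured graph. GLP is undecidable even if its node and graph conditions are conjunctions of linear equations.*

*Proof.* The networks constructed for (a) have integer outputs $y$. Replace $y$ by $(\tfrac12,y,-y)$. The first class wins if $y=0$ and loses otherwise, by a margin of at least $\frac12$ in both cases.

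For the second claim, take a network from (c) with $\varepsilon=\infty$ and introduce one GLP variable for each coordinate of $h^0,\dots,h^k$. The layer equations are node conditions, and the vanishing of the output is a graph condition. ∎

The second result treats the remaining value $\varepsilon=0$. It allows a nonlinear readout and much more general output specifications.

**Theorem 2 (Section 5).** *For MPNN with linear layers and arbitrary ReLU readout, $\mathrm{ORP}_{\mathsf{graph}}(\Phi_0,\Psi_{\mathsf{lin}})$ and $\mathrm{ARP}_{\mathsf{graph}}(\Phi_0,\Psi_{\mathsf{lin}})$ are formally verifiable.*

It follows from a statement about graphs alone.

**Theorem 3 (Section 5).** *Given $k$ and a Presburger formula $\theta(y_0,\dots,y_k)$, it is decidable whether some graph $G$ satisfies $\theta(w_0(G),\dots,w_k(G))$. In particular, given integers $c_0,\dots,c_k$, it is decidable whether $\sum_jc_jw_j(G)\ge0$ holds for all graphs $G$.*

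Finally, the unbounded degree in Theorem 1(a) and (c) is necessary. This differs from the ReLU case, where the construction of Sälzer and Lange works at degree 4.

**Proposition 1 (Appendix A.3).** *If a bound on the degree of input graphs is given, then Theorem 2 holds for $\Phi_{\mathsf{hot}}$ and for every $\Phi_\varepsilon$.*

For linear graph classifiers we obtain the following picture.

| Labels | Bounded degree | Arbitrary degree |
|---|---|---|
| none ($\varepsilon=0$) | verifiable | verifiable |
| real, $0<\varepsilon\le\infty$ | verifiable | not verifiable |
| one-hot | verifiable | not verifiable |

## 4 The Impossibility of Verifying Linear MPNN Over Labelled Graphs

By Lemma 1, the vanishing of the output of a linear graph classifier can express any finite system of rational affine equations in the quantities $\mathbf 1^{\mathsf T}A^jx_c$ and $w_j$. We therefore describe networks by such systems. One equation restricts the input to graphs on which walks multiply.

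**Lemma 2.** *A graph satisfies $w_3-2w_2+w_1=0$ if and only if it is a star forest. In that case it has $w_0-w_1/2$ components, and every node $v$ of a component $S_n$ satisfies $W_{j+2}(v)=nW_j(v)$ for all $j$.*

*Proof.* We have
$$w_3-2w_2+w_1=2\sum_{uv\in E}(d(u)-1)(d(v)-1).$$
This vanishes exactly if every edge has an endpoint of degree one, which characterises star forests. A forest has $|V|-|E|$ components. On $S_n$ we have $A^2\mathbf 1=n\mathbf 1$. ∎

### 4.1 From Diophantine Equations to Coloured Graphs

Let $U\subseteq\mathbb N$ be recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), $U$ is the set of first coordinates of the solutions over $\mathbb N$ of a polynomial equation. We use a standard normal form. Write the equation with nonnegative coefficients on both sides and introduce an unknown for each subterm. Then replace each product $z=xy$ by $s=x+y$ and $2z=s^2-x^2-y^2$. This gives a system $\mathcal E$ of integer affine equations in
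$$n_1,\dots,n_K,\ n_1^2,\dots,n_K^2$$
such that $U$ is the set of values of $n_1$ in solutions over $\mathbb N$.

**Proof of Theorem 1(a) and of the final assertion.** Use colours $0,\dots,K$. Put $\mu_{c,j}=\mathbf 1^{\mathsf T}A^jx_c$, the sum of $W_j(v)$ over the nodes $v$ of colour $c$. The first output of the network is $\mu_{1,1}$. The other outputs express the equations
$$w_3-2w_2+w_1=0,\qquad \mu_{c,0}=1,\qquad \mu_{c,1}=\mu_{c,2}\qquad(1\le c\le K),$$
together with $\mathcal E$, in which $n_c$ is replaced by $\mu_{c,1}$ and $n_c^2$ by $\mu_{c,3}$. Three layers suffice.

Suppose that these equations hold. Then the input is a star forest with exactly one node $v_c$ of each colour $c\ge1$. Lemma 2 gives
$$W_3(v_c)=W_2(v_c)W_1(v_c)=W_1(v_c)^2 .$$
Hence $n_c=\mu_{c,1}$ is a solution of $\mathcal E$, and the first output lies in $U$.

Conversely, given a solution of $\mathcal E$, take the stars $S_{n_1},\dots,S_{n_K}$. Give the $c$-th centre colour $c$ and all leaves colour $0$. The output is $(n_1,0,\dots,0)$. This proves the final assertion. For (a), choose $U$ undecidable and subtract the given number $t$ from the first output. ∎

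**Proof of Theorem 1(b).** Use the same colours, and let $v$ be the designated node. We require
$$(Ax_0)_v=0,\qquad (Ax_c)_v=1\quad(1\le c\le K),\qquad W_3(v)-W_2(v)=K(K-1).$$
Then $v$ has exactly $K$ neighbours $v_1,\dots,v_K$, where $v_c$ has colour $c$. The difference $W_3(v)-W_2(v)$ is the sum of the nonnegative numbers $d(y)-1$ over all walks $v,v_c,y$. The walks with $y=v$ already contribute $K(K-1)$, so every other such $y$ is a leaf. Thus the component of $v$ is a tree in which $v_c$ has some number $n_c\geq 0$ of children, all of them leaves.

Walks of odd length from $v$ end in $\{v_1,\dots,v_K\}$. Counting them gives
$$a_c:=(A^3x_c)_v=K+n_c,\qquad (A^5x_c)_v=\sum_{i=1}^Ka_i+n_c(K+n_c).$$
So $n_c$ and $n_c^2$ are affine functions of quantities that five layers compute at $v$, and we can add the equations $\mathcal E$ and $n_1=t$. Every tuple in $\mathbb N^K$ arises from such a tree. Hence the whole system is satisfiable if and only if $t\in U$. ∎

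### 4.2 From Colours to Real Labels

With real labels, the equation $\mu_{c,0}=1$ no longer singles out a node, because a label can be spread over several stars with arbitrary signs. We therefore do not name the stars. We make the labels evaluate *symmetric* polynomials in the star sizes, using a classical identity for divided differences. Let $H_j$ be the sum of all monomials of degree $j$ in $K$ variables.

**Lemma 3.** *Let $K\ge2$, let $n,\alpha\in\mathbb R^K$, and put $m_j=\sum_i\alpha_in_i^j$.*

*(i) If $m_0=\dots=m_{K-2}=0$ and $m_{K-1}\ne0$, then the $n_i$ are pairwise distinct.*

*(ii) If the $n_i$ are pairwise distinct, then the conditions $m_0=\dots=m_{K-2}=0$ and $m_{K-1}=\gamma$ have the unique solution $\alpha_i=\gamma/\prod_{l\ne i}(n_i-n_l)$. It satisfies $m_{K-1+j}=\gamma H_j(n)$ for all $j\ge0$.*

*Proof.* (i) Otherwise some monic polynomial $f$ of degree $K-1$ vanishes at all $n_i$, and then $0=\sum_i\alpha_if(n_i)=m_{K-1}$.

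(ii) Uniqueness holds because the Vandermonde matrix is invertible. For the stated $\alpha$ we have the partial fraction decomposition $\sum_i\alpha_i/(t-n_i)=\gamma/\prod_i(t-n_i)$. Expanding in $1/t$ gives
$$\sum_{j\ge0}m_jt^{-j-1}=\gamma\sum_{j\ge0}H_j(n)t^{-K-j},$$
and the claims follow by comparing coefficients. ∎

Thus one label coordinate can multiply an arbitrary number $\gamma$ by $H_j(n)$, and several coordinates can be chained.

**Proof of Theorem 1(c).** It is undecidable whether a polynomial $P\in\mathbb Z[y_1,\dots,y_r]$ has an integer zero (Matiyasevich, 1993). Let $K=3r$ and define
$$Q(n)=P(n_1+n_2-2n_3,\ \dots,\ n_{K-2}+n_{K-1}-2n_K),\qquad F(n)=\prod_{\sigma}Q(n_{\sigma(1)},\dots,n_{\sigma(K)}),$$
where $\sigma$ ranges over all permutations. An integer zero of $F$ yields one of $P$. Conversely, if $P(y)=0$, then for a large integer $T$ the numbers
$$n_{3i-2}=iT^2+T+y_i,\qquad n_{3i-1}=iT^2-T,\qquad n_{3i}=iT^2$$
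are pairwise distinct and form a zero of $F$. Adding the same integer to all of them preserves both properties.

Since $F$ is symmetric, we can compute a representation
$$F=\sum_{|\nu|\le s}f_\nu H^\nu,\qquad H^\nu=H_1^{\nu_1}\cdots H_K^{\nu_K},$$
where $\nu\in\mathbb N^K$, $|\nu|=\sum_j\nu_j$ and $f_\nu\in\mathbb Z$. Take one label coordinate $x_\nu$ for each $|\nu|\le s$. Put $R=Ks+1$ and $m_{\nu,j}=\mathbf 1^{\mathsf T}A^{2(R+j)}x_\nu$. Writing $e_j$ for the unit vectors of $\mathbb N^K$, we impose the equations
$$
\begin{aligned}
&(1)\quad w_3-2w_2+w_1=0,\qquad w_0-w_1/2=K,\\
&(2)\quad m_{\nu,j}=0 &&(|\nu|\le s,\ 0\le j\le K-2),\\
&(3)\quad m_{0,K-1}=1,\\
&(4)\quad m_{\nu+e_j,K-1}=m_{\nu,K-1+j} &&(|\nu|<s,\ 1\le j\le K),\\
&(5)\quad \textstyle\sum_\nu f_\nu\, m_{\nu,K-1}=0 .
\end{aligned}
$$

Suppose that a graph with arbitrary real labels satisfies them. By (1) it consists of stars $S_{n_1},\dots,S_{n_K}$. By Lemma 2,
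$$m_{\nu,j}=\sum_i\alpha_{\nu,i}\,n_i^j,$$
where $\alpha_{\nu,i}$ is $n_i^R$ times the sum of $x_\nu$ over the $i$-th star. By (2), (3) and Lemma 3(i), the $n_i$ are distinct. Lemma 3(ii) then turns (4) into $m_{\nu+e_j,K-1}=m_{\nu,K-1}H_j(n)$. Induction on $|\nu|$ gives $m_{\nu,K-1}=H^\nu(n)$, so (5) says $F(n)=0$. Hence $P$ has an integer zero.

Conversely, suppose that $P$ has an integer zero. Take a zero of $F$ with distinct integer entries and add a large integer $t$ to each entry, obtaining $n$. In the forest $S_{n_1},\dots,S_{n_K}$, let $x_\nu$ be zero on the leaves and
$$\frac{H^\nu(n)}{n_i^R\prod_{l\ne i}(n_i-n_l)}$$
on the $i$-th centre. By Lemmas 2 and 3(ii), equations (1)–(5) hold. The numerator is $O(t^{Ks})$ and the denominator has order $t^{Ks+1}$. For large $t$ all label coordinates therefore lie in $[-\varepsilon,\varepsilon]$. ∎

## 5 Verifying Linear Message Passing Over Unlabelled Graphs Is Possible

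We now prove Theorem 3. We may assume $k\ge2$. Write $w(G)=(w_0(G),\dots,w_k(G))$, and let $\mathcal W$ be the set of these vectors, including $0$ for the empty graph. Taking disjoint unions shows that $\mathcal W$ is closed under addition. Let $\mathcal W_D$ be the subset obtained from graphs of degree at most $D$.

We must decide whether $\mathcal W$ meets a given linear set. If that set extends deep into the cone spanned by $\mathcal W$, only congruence conditions matter. Otherwise some valid linear inequality has bounded slack on the whole set. We will show that this confines large degrees to star components, so that it remains to handle bounded degree and star forests.

Bounded degree is covered by the next lemma, an instance of the semilinearity results of Kopczyński & Tan (2015). Appendix A.1 gives a direct proof. The *type* of a node $v$ is $(W_0(v),\dots,W_k(v))$.

**Lemma 4.** *Given $k$ and $D$, one can compute a Presburger formula defining the vectors that count the nodes of each type in a graph of degree at most $D$. In particular, $\mathcal W_D$ is effectively Presburger definable.*

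### 5.1 From Valid Inequalities to Degree Bounds

For a real linear form $\ell$ on $\mathbb R^{k+1}$ write $\ell(G)=\ell(w(G))$. Call $\ell$ *valid* if $\ell(G)\ge0$ for all graphs $G$. Besides $w_0,\dots,w_k$ we use the basis $w_0,w_1,r_2,\dots,r_k$, where
$$r_2=w_2-w_1,\qquad r_j=w_j-2w_{j-1}+w_{j-2}\quad(j\ge3).$$
By inclusion–exclusion, $r_j$ counts the walks $v_0,\dots,v_j$ with $v_0\ne v_2$ and $v_{j-2}\ne v_j$. We call these walks *proper*. On the star $S_n$, Lemma 2 gives
$$w_{2i}=n^{i+1}+n^i,\qquad w_{2i+1}=2n^{i+1},\tag{6}$$
and hence
$$r_2=n(n-1),\qquad r_{2i}=n^{i-1}(n-1)^2\quad(i\ge2),\qquad r_{2i+1}=0\quad(i\ge1).\tag{7}$$

Let $M\ge1$ be an integer. A form is *$M$-tame* if it can be written in one of the following ways, with all coefficients in $[-M,M]$.

- **(T1)** $aw_0+bw_1$, where $a,b\ge0$ and $a+b\ge1$.
- **(T2)** $\sum_{j\le2m}c_jw_j$, where $2\le 2m\le k$ and $c_{2m}\ge1$.
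- **(T3)** $aw_0+bw_1+\sum_{j=2}^kq_jr_j$, where some $q_j$ is nonzero. In each parity class of indices, the last nonzero $q_j$, if there is one, must be at least $1$. If $q_j=0$ for all even $j$, we also require $a\ge0$ and $a+2b\ge0$.

The set of $M$-tame forms is a computable finite union of rational polytopes.

**Lemma 5.** *Every nonzero valid form has a positive multiple that is $M$-tame for all large $M$.*

*Proof.* Let $\ell=\sum_{j\le t}c_jw_j$ with $c_t\ne0$. The complete graph on $n$ nodes has $w_j=n(n-1)^j$, so $c_t>0$. The one-node graph gives $c_0\ge0$. After scaling, we obtain (T1) if $t\le1$, and (T2) if $t\ge2$ is even.

Let $t\ge3$ be odd and write $\ell$ in the second basis. The last nonzero $q_j$ of odd index is $q_t=c_t>0$. If some $q_j$ of even index is nonzero, then by (7) the last one is the leading coefficient of the polynomial $n\mapsto\ell(S_n)$, so it is positive. Otherwise $\ell(S_n)=a+(a+2b)n$, so $a\ge0$ and $a+2b\ge0$. After scaling we obtain (T3). ∎

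The following lemma is the main step.

**Lemma 6.** *Let $D=D(M)=4M^2(k+1)^8$, and let $\ell$ be an $M$-tame form that is nonnegative on $\mathcal W_D$. Then $\ell$ is valid. Moreover, if $\ell(G)\le M$, then every component of $G$ is a star or has degree at most $D$.*

*Proof.* In case (T1), $\ell$ is clearly valid. A node of degree $\Delta>D$ forces $w_0,w_1\ge\Delta$, and hence $\ell(G)>M$.

In the other two cases we transform an arbitrary graph $G$, in finitely many steps, into a graph of degree at most $D$. No step increases $\ell$. If $G$ has a node of degree greater than $D$ in a component that is not a star, then the first step decreases $\ell$ by more than $M$. Since $\ell$ is nonnegative on the final graph, both claims follow.

*Case (T2): deleting a node.* Put $\kappa=k+1$ and let $G$ have degree $\Delta>D$. As $G$ contains $S_\Delta$, the largest eigenvalue $\lambda$ of $A$ satisfies
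$$\lambda\ge\sqrt\Delta>2M\kappa^4 .$$
By the Perron–Frobenius theorem, $\lambda$ has a nonnegative eigenvector $\phi\ne0$. We use it to choose the node. For every $j$,
$$\sum_u\phi_u\lambda^{-j}W_j(u)=\lambda^{-j}\phi^{\mathsf T}A^j\mathbf 1=\phi^{\mathsf T}\mathbf 1 .$$
Thus the functions $\sum_{j=0}^k\lambda^{-j}W_j$ and $\kappa\lambda^{-m}W_m$ have the same $\phi$-weighted average. At some node $u$ the first is at most the second, and so
$$W_j(u)\le\kappa\lambda^{j-m}W_m(u)\qquad(0\le j\le k).\tag{8}$$

Let $\delta_j=w_j(G)-w_j(G-u)$ be the number of walks of length $j$ that visit $u$. Exactly $W_i(u)W_{j-i}(u)$ walks of length $j$ visit $u$ at position $i$. Hence $\delta_{2m}\ge W_m(u)^2$, while for $j<2m$ inequality (8) gives
$$\delta_j\le\sum_{i=0}^jW_i(u)W_{j-i}(u)\le\kappa^3\lambda^{j-2m}W_m(u)^2\le\frac{\kappa^3}{\lambda}W_m(u)^2 .$$
Also, (8) with $j=0$ gives $W_m(u)\ge\lambda^m/\kappa\ge\lambda/\kappa$. Therefore
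$$\ell(G)-\ell(G-u)\ \ge\ \Bigl(1-\frac{M\kappa^4}{\lambda}\Bigr)W_m(u)^2\ \ge\ \frac{\lambda^2}{2\kappa^2}\ >\ M .$$
We delete $u$ and repeat until the degree is at most $D$.

*Case (T3): detaching an edge.* Choose a node $u$ of degree $\Delta>D$, if possible in a component that is not a star. If its component is a star and $q_j=0$ for all even $j$, remove that component. This does not increase $\ell$, because $\ell(S_\Delta)=a+(a+2b)\Delta\ge0$.

Otherwise choose a neighbour $s$ of $u$, if possible with $d(s)\ge2$. Obtain $G'$ by replacing the edge $us$ with $u's$, where $u'$ is a new node. Then $w_0$ grows by one and $w_1$ is unchanged.

A *crossing* in a walk of $G$ is a triple of consecutive nodes $s,u,y$ or $y,u,s$ with $y\ne s$. Renaming $u'$ as $u$ maps the walks of positive length in $G'$ bijectively onto the walks of positive length in $G$ without crossings. Since $u$ and $u'$ have no common neighbour in $G'$, a walk is proper if and only if its image is. Hence
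$$\rho_j:=r_j(G)-r_j(G')$$
is the number of proper walks of length $j$ in $G$ that contain a crossing. We claim that
$$\rho_{j+2}\ge(\Delta-2)\rho_j\qquad(j\ge2).\tag{9}$$

Take a walk counted by $\rho_j$, and let its first crossing be $s,u,y$ or $y,u,s$. Choose one of the $\Delta-2$ neighbours $z\notin\{s,y\}$ of $u$, and replace this occurrence of $u$ by $u,z,u$. By the choice of $z$, the new walk is proper. Its first crossing is $s,u,z$ in the first case and $z,u,s$ in the second. That crossing identifies $z$ and the inserted steps, so the construction is injective. This proves (9).

Consider a parity class of indices whose last nonzero coefficient is $q_t$. By (9), its contribution to $\ell(G)-\ell(G')$ is
$$\sum_{j\equiv t\ (\mathrm{mod}\ 2)}q_j\rho_j\ \ge\ \Bigl(1-\frac{Mk}{\Delta-2}\Bigr)\rho_t\ \ge\ \frac{\rho_t}2\ \ge\ 0 .$$

For at least one such class we have $\rho_t\ge\Delta-1$. Indeed, the walks $y,u,s$ show that $\rho_2\ge\Delta-1$. By (9), this suffices if some $q_j$ of even index is nonzero. If there is none, then some $q_j$ of odd index is nonzero and the component of $u$ is not a star. So $s$ has a neighbour $s'\ne u$, and the walks $y,u,s,s'$ show that $\rho_3\ge\Delta-1$. Again (9) applies. Altogether,
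$$\ell(G)-\ell(G')\ge\frac{\Delta-1}{2}-M>M .$$
Both removing a star and detaching an edge decrease $\sum_v\max(0,d(v)-D)$, so the process terminates. ∎

### 5.2 From Degree Bounds to a Decision Procedure

The next lemma makes the alternative from the beginning of this section precise. It combines convex separation with a standard observation about monoids of lattice points (cf. Bruns & Gubeladze, 2009). The proof is in Appendix A.2.

**Lemma 7.** *Let $\mathcal A\subseteq\mathbb Z^d$ contain $0$ and be closed under addition. Let $g_1,\dots,g_s\in\mathcal A$ span $\mathbb R^d$ and generate a group $\Lambda\supseteq\mathcal A$. Put $g=\sum_ig_i$. Let $\Pi=\mathbb N\pi_1+\dots+\mathbb N\pi_t\subseteq\mathbb Z^d$ and $\beta\in\mathbb Z^d$.*

*(i) If $\Pi$ meets $g+\mathcal A$, then $\beta+\Pi$ meets $\mathcal A$ if and only if it meets $\Lambda$.*

*(ii) Otherwise, some nonzero real linear form is nonnegative on $\mathcal A$ and nonpositive on every $\pi_i$.*

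Whether $\beta+\Pi$ meets $\Lambda$ is a Presburger question. The form in (ii) need not be rational, so our algorithms will establish its existence by linear programming over the reals.

We first apply the lemma to star forests. For a possibly empty forest $\mathcal F$ with components $S_{n_1},\dots,S_{n_K}$, put
$$p(\mathcal F)=\sum_{i=1}^K(1,n_i,\dots,n_i^k).$$
By (6), $w(\mathcal F)$ is a fixed integer linear function of $p(\mathcal F)$.

**Lemma 8.** *It is decidable whether a given Presburger-definable subset of $\mathbb N^{k+1}$ contains $p(\mathcal F)$ for some star forest $\mathcal F$.*

*Proof.* We may assume that the set is a linear set $\beta+\Pi$ with periods $\pi_i$.

Suppose first that every $\pi_i$ has first coordinate zero. Then the number $K$ of stars is the first coordinate of $\beta$, and the case $K=0$ is trivial. Write the set as a finite union of sets defined by conjunctions of inequalities and congruences, and treat each conjunction separately. In the unknowns $n_1,\dots,n_K$, each inequality reads $\sum_if(n_i)\ge c$ for a polynomial $f$ without constant term. Those with $f=0$ can be checked directly. For the others there are two possibilities.

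- Some $f$ has a negative leading coefficient. Then $f$ is bounded above on $\mathbb N$ and tends to $-\infty$. This gives a computable bound on all $n_i$.
- Every $f$ has a positive leading coefficient. Then any solution of the congruences can be made to satisfy all inequalities, by adding a large common multiple of the moduli to $n_1$.

In both cases a finite search decides the question.

Now suppose that some $\pi_i$ has a positive first coordinate. Apply Lemma 7 to the set $\mathcal A$ of all $p(\mathcal F)$, with the vectors $p(S_0),\dots,p(S_k)$. They span $\mathbb R^{k+1}$ by the Vandermonde determinant. The group they generate contains every $p(S_n)$, because the $(k+1)$-st finite difference of $n\mapsto p(S_n)$ vanishes.

Identify a linear form $\ell$ with the polynomial $f(n)=\ell(p(S_n))$, and run two searches in parallel. The first looks for an element of $\Pi\cap(g+\mathcal A)$. The second looks for an integer $M\ge1$ for which some nonconstant real $f$, with coefficients in $[-M,M]$ and leading coefficient at least $1$, satisfies
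$$\ell(\pi_i)\le0\ \text{ for all } i,\qquad \ell(\beta)\le M,\qquad f(n)\ge0\ \text{ for } n=0,\dots,M(k+1).$$
For each $M$, this amounts to one linear program for each possible degree of $f$.

If the first search never succeeds, Lemma 7(ii) provides a nonzero $f$ that is nonnegative on $\mathbb N$ and satisfies $\ell(\pi_i)\le0$ for all $i$. It is not constant, since some $\pi_i$ has a positive first coordinate. Its leading coefficient is positive, so a multiple of it makes the second search succeed.

If the first search succeeds, Lemma 7(i) gives the answer. If the second succeeds, then $f(n)\ge n-Mk>M$ for all $n>M(k+1)$, and in particular $f\geq0$ on $\mathbb N$. Every forest with $p(\mathcal F)\in\beta+\Pi$ satisfies $\sum_if(n_i)\le M$, so its stars have at most $M(k+1)$ leaves. The existence of such a forest is a Presburger question about the multiplicities of these finitely many stars. ∎

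**Proof of Theorem 3.** It suffices to decide whether $\mathcal W$ meets a linear set $\beta+\Pi$. We apply Lemma 7 to $\mathcal W$, taking as the $g_i$ the walk vectors of all graphs with at most $k+1$ nodes. The complete graphs among them already span $\mathbb R^{k+1}$. If $G$ has more than $k+1$ nodes, no walk of length at most $k$ visits all of them, so inclusion–exclusion gives
$$\sum_{X\subseteq V}(-1)^{|V\setminus X|}\,w(G[X])=0 .$$
By induction on $|V|$, the group generated by the $g_i$ contains $\mathcal W$.

Again run two searches in parallel. The first looks for an element of $\Pi\cap(g+\mathcal W)$. The second looks for an integer $M\geq 1$ for which some $M$-tame form $\ell$ satisfies
$$\ell(\pi_i)\le0\ \text{ for all } i,\qquad \ell(\beta)\le M,\qquad \ell\ge0\ \text{ on }\mathcal W_{D(M)} .$$
By Lemma 4, $\mathcal W_{D(M)}$ is a computable finite union of linear sets. A form is nonnegative on a linear set exactly if it is nonnegative on its base and its periods. Thus each $M$ can be tested by finitely many linear programs. If the first search never succeeds, then Lemmas 7(ii) and 5 show that the second does.

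If the first search succeeds, Lemma 7(i) gives the answer. If the second succeeds, every graph with $w(G)\in\beta+\Pi$ has $\ell(G)\le M$. By Lemma 6, it is the disjoint union of a graph of degree at most $D(M)$ and a star forest. Hence $\mathcal W$ meets $\beta+\Pi$ if and only if there is a star forest $\mathcal F$ such that
$$\exists y\in\mathcal W_{D(M)}:\quad y+w(\mathcal F)\in\beta+\Pi .$$
This is a Presburger condition on $p(\mathcal F)$, so Lemma 8 decides it. For the last sentence of the theorem, let $\theta$ be $\sum_jc_jy_j<0$. ∎

**Proof of Theorem 2.** On unlabelled graphs, Lemma 1 shows that $\sum_vh_v^k$ is a computable rational linear function of $w(G)$. Distinguish the finitely many activation patterns of $\mathit{read}$. This turns the output specification into a Boolean combination of rational linear inequalities in $w(G)$. Add the condition $w_0\ge1$ and apply Theorem 3. An ARP holds exactly if the ORP with the negated output specification fails, and $\Psi_{\mathsf{lin}}$ is closed under negation. ∎

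## 6 Summary and Scope of the Results

Removing all activations does not make MPNN verifiable, and removing disjunctions and inequalities does not make GLP decidable. Repeated summation over neighbourhoods of unbounded size already performs multiplication. For linear graph classifiers, verification becomes possible when either the degree is bounded or the labels are removed.

**The role of the network model.** Theorem 1 transfers to every architecture that can simulate affine maps and sum aggregation. Parts (a) and (b) use integer outputs, so they remain true if the zero test is replaced by a tolerance below one. Part (c) uses exact equality. Theorem 2 holds with the same proof for any fixed rational label shared by all nodes. All our arguments concern unnormalised sums, and we make no claim about normalised aggregation.

**The role of the specifications.** Our reductions use many label coordinates and several output equations. We leave open the cases of a single scalar label, of a single output inequality over labelled graphs, and of one or two layers over coloured graphs. The algorithm of Theorem 3 runs two searches in parallel, and we obtain no bound on its running time. Its complexity is open as well.

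## A Proof Details

### A.1 Proving That Type Counts Are Presburger Definable

We prove Lemma 4. In a graph of degree at most $D$, all types lie in the finite set $\mathcal T$ of vectors $\tau\in\{0,\dots,(D+1)^k\}^{k+1}$ with $\tau_0=1$. A *profile* consists of some $\tau\in\mathcal T$ and natural numbers $(m_\sigma)_{\sigma\in\mathcal T}$ such that
$$\sum_\sigma m_\sigma\le D,\qquad \tau_{j+1}=\sum_\sigma m_\sigma\sigma_j\quad(0\le j<k).$$
It describes a node marked $\tau$ that has $m_\sigma$ neighbours marked $\sigma$. If every node of a marked graph is described by a profile, induction on $j$ shows that the marks are the true types. Conversely, marking nodes with their true types always gives profiles. It therefore suffices to define the realisable vectors of profile multiplicities.

Such a vector prescribes a degree sequence inside each class $\tau$, and a pair of degree sequences between any two distinct classes. These requirements concern disjoint sets of possible edges, so they can be met independently. We use two classical theorems.

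- A sequence $d_1\ge\dots\ge d_n$ of natural numbers is the degree sequence of a graph if and only if its sum is even and $\sum_{i\le t}d_i\le t(t-1)+\sum_{i>t}\min(d_i,t)$ for all $t\le n$ (Erdős & Gallai, 1960).
- Sequences $d_1\ge\dots\ge d_n$ and $(d'_j)$ of natural numbers are the degree sequences of the two sides of a bipartite graph if and only if their sums agree and $\sum_{i\le t}d_i\le\sum_j\min(d'_j,t)$ for all $t\le n$ (Gale, 1957; Ryser, 1957).

The conditions on sums are Presburger conditions on the multiplicities. Given these, the inequalities hold automatically for $t>D$, because all entries are at most $D$. For each $t\le D$, distinguish the finitely many possible values of $d_1,\dots,d_t$. Each case is Presburger definable, and within it the inequality is linear in the multiplicities.

Finally, if $N_\tau$ nodes have type $\tau$, then $w_j=\sum_\tau\tau_jN_\tau$. This defines $\mathcal W_D$. ∎

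### A.2 Proving the Separation Lemma

We prove Lemma 7.

(i) One direction holds because $\mathcal A\subseteq\Lambda$. For the other, let $\pi=g+a\in\Pi$ with $a\in\mathcal A$, and let $y=\sum_iz_ig_i\in\beta+\Pi$ with $z_i\in\mathbb Z$. For a large integer $q$, the vector
$$y+q\pi=\sum_i(z_i+q)g_i+qa$$
lies in both $\beta+\Pi$ and $\mathcal A$.

(ii) The convex cone $C$ generated by $\mathcal A$ has nonempty interior. Suppose that this interior meets the real cone generated by the $\pi_i$. Then it contains a nonnegative rational combination of the $\pi_i$, and hence some $\pi\in\Pi$. So $q\pi-g\in C$ for a large integer $q$. By Carathéodory's theorem, this vector is a nonnegative combination of linearly independent elements of $\mathcal A$, and the coefficients are necessarily rational. Thus $q'(q\pi-g)\in\mathcal A$ for some integer $q'\ge1$. It follows that
$$q'q\pi=g+(q'-1)g+q'(q\pi-g)\in\Pi\cap(g+\mathcal A),$$
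contrary to the hypothesis.

The interior of $C$ is therefore disjoint from the cone generated by the $\pi_i$. Both sets are convex and invariant under positive scaling, so a hyperplane through the origin separates them. This gives the required form. ∎

### A.3 Proving Verifiability at Bounded Degree

We prove Proposition 1. Let $N_\tau$ be the number of nodes of type $\tau$, and let $\xi_\tau\in\mathbb R^n$ be the sum of their labels. Then
$$\mathbf 1^{\mathsf T}A^jx_c=\sum_\tau\tau_j\,\xi_{\tau,c},\qquad w_j=\sum_\tau\tau_jN_\tau .$$
By Lemma 1, the input of $\mathit{read}$ is a rational linear function of the $N_\tau$ and the $\xi_\tau$.

The possible vectors $(N_\tau)$ are Presburger definable by Lemma 4. Types do not depend on labels, so the $\xi_\tau$ can be chosen independently of each other from the following sets.

- For $\Phi_{\mathsf{hot}}$: the vectors in $\mathbb N^n$ with coordinate sum $N_\tau$.
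- For $\Phi_\varepsilon$ with $\varepsilon<\infty$: the box $[-\varepsilon N_\tau,\varepsilon N_\tau]^n$.
- For $\Phi_\infty$: all of $\mathbb R^n$ if $N_\tau>0$, and $\{0\}$ otherwise.

After distinguishing the activation patterns of $\mathit{read}$, the output specification becomes a Boolean combination of rational linear inequalities in these variables. Fourier–Motzkin elimination removes the real variables and leaves a Presburger sentence, which we can decide. ARP reduces to ORP as in the proof of Theorem 2. ∎
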